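\documentclass[aps,prl,twocolumn,10pt]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PP}{\mathds{P}}
\newcommand{\CS}{C_{\operatorname{SPAM}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\hEnt}{\widehat{\operatorname{Ent}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hmu}{\widehat{\mu}}

\begin{document}
\title{A short proof of efficient structure learning for local Pauli noise channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Describing the noise of a large quantum device requires knowing which of its errors depend directly on which others. Rouz\'e and Stilck Fran\c{c}a showed that, for a local Pauli channel on $n$ qubits, this conditional independence structure can be learned from $\cO(\log n)$ uses of the channel. Their protocol runs in polynomial time, needs only single-qubit Cliffords and is robust to state preparation and measurement (SPAM) errors. Its correctness rests on a theorem of Hamilton, Koehler and Moitra about Markov random fields.

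We give a short, self-contained proof of their result. We resample the error on one qubit and bound, from above and from below, the symmetrized relative entropy between the old and the new distribution. These two estimates replace the guessing game and the non-cancellation lemmas of the classical theorem, and they give a stronger bound. Beyond elementary facts, we use only the inequalities of Pinsker and Hoeffding. Each run of our protocol applies the channel at most once, and the same method recovers the coefficients and the channel in diamond distance.
\end{abstract}

\maketitle

\section{Introduction}

Pauli channels are a standard model for the noise in quantum processors, in part because randomized compiling converts more general noise into this form~\cite{WE}. An unrestricted Pauli channel on $n$ qubits takes exponentially many experiments to learn in diamond distance~\cite{FOS}. Polynomially many suffice when the errors form a Markov random field on a known graph of bounded degree~\cite{FW}. Rouz\'e and Stilck Fran\c{c}a~\cite{RF} removed the need to know the graph. Their main theorem~\cite[Theorem 3]{RF} recovers it from $\cO(\log n)$ uses of the channel, even in the presence of SPAM errors.

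The hard step in that theorem is classical. Bresler's greedy algorithm~\cite{Bresler} enlarges a set $S$ as long as some small set of sites carries additional information about a site $u$. One has to show that it cannot stop before $S$ contains every neighbor of $u$. For this, Ref.~\cite{RF} invokes Hamilton, Koehler and Moitra~\cite{HKM}. They prove non-cancellation lemmas for tensors, construct a betting strategy in a guessing game, bound its payoff, convert the payoff into a correlation functional, and extend the argument to conditioned fields. Methods based on regression or interaction screening~\cite{KM,VML} have better constants, but they take whole error configurations as input, and the experiments considered here do not reveal those. Jayakumar et al.~\cite{JSVLM} recently adapted interaction screening to low-order moments, using polynomial approximation, inexact gradient descent and a curvature bound. Their result concerns Ising models, and the exponent of its run time grows with the interaction strength.

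In this work we prove the hard step directly (Lemma~\ref{lem:key}). Erase the error on $u$ and draw it again given only the errors on $S$. The symmetrized relative entropy between the two distributions equals the change in the mean energy at $u$, because the normalizations cancel. It is therefore small if no small set of sites is informative about $u$. But it is also a sum of nonnegative terms, and a single neighbor outside $S$ makes this sum large.

The rest of the argument shortens as well. We run the greedy search on the conditional entropy itself, so one quantity serves as both the test and the measure of progress. One formula removes the superfluous sites and returns the coefficients. A ratio of two sample means removes the SPAM errors, in place of medians of means and an exponential fit. Our bounds imply those of~\cite[Theorem 3]{RF}, including the dependence on the model parameters. As there, the constants are doubly exponential in the interaction strength.

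Several ingredients come from earlier work. Growing a superset of the neighborhood and bounding its size by entropy is Bresler's scheme~\cite{Bresler}, and greedy minimization of conditional entropy appears in~\cite{NBSS}. That the symmetrized relative entropy of Gibbs measures is a difference of mean energies is well known~\cite{SW}; Ref.~\cite{RF} uses it for the diamond distance. The version closest to ours compares a joint law with the product of its marginals, and appears in the work of Aminian et al.~\cite{ABTRW} on generalization error. Maximal interactions are used to exclude cancellations in~\cite{HKM,KM,VML}, and the positivity we exploit also drives the payoff in~\cite{HKM}. Reading potentials off local marginals goes back at least to~\cite{AKN}. The circuits and their single-run estimator are those of~\cite{RF}. Our contribution is the proof of Lemma~\ref{lem:key} and the resulting shorter route to the theorem.

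\section{Preliminaries}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Logarithms are natural. For $A\subseteq[n]$, let $\PP_A=\{\mathds{I},X,Y,Z\}^{A}$ be the Pauli strings on $A$, and put $\PP_n=\PP_{[n]}$. We write $P_A$ for the restriction of a string to $A$ and $P_{-u}$ for its restriction to $[n]\setminus\{u\}$. The weight of a string is its number of non-identity factors. The unknown channel is
\begin{equation*}
\cP(\rho)=\sum_{P\in\PP_n}\mu(P)\,P\rho P ,
\end{equation*}
where $\mu$ is a probability distribution. Its marginal on $A$ is $\mu_A$, and we abbreviate $\mu_A(P_A)$ to $\mu(P_A)$. For distributions $p,q$ we set $\KL(p\|q)=\sum p\log(p/q)$. Pinsker's inequality~\cite{CT} states that $\|p-q\|_1^2\le2\KL(p\|q)$.

Let $\chi_Q(P)$ be $1$ if $P$ and $Q$ commute and $-1$ otherwise. Then $\cP(Q)=\lambda_QQ$ with $\lambda_Q=\sum_P\chi_Q(P)\mu(P)$. The characters $\chi_Q$ are orthogonal, so
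\begin{equation}\label{eq:fourier}
\mu(P_A)=4^{-|A|}\sum_{Q\in\PP_A}\chi_Q(P_A)\,\lambda_Q ,
\end{equation}
where $Q$ is extended by identities outside $A$.

We use the experiment of~\cite[Fig.~3]{RF}. In one \emph{run}, single-qubit Cliffords prepare each qubit independently in a uniformly random Pauli eigenstate. The system then undergoes, in order, an unknown channel $\Phi_1$, a uniformly random Pauli string, $k$ uses of $\cP$, another independent uniform Pauli string, and an unknown channel $\Phi_2$. Each qubit is finally measured in the basis in which it was prepared. The channels $\Phi_1,\Phi_2$ are the SPAM errors. As in~\cite{RF}, they depend neither on $k$ nor on the random choices, and
\begin{equation*}
C_Q\coloneqq4^{-n}\tr\big(Q\,\Phi_1(Q)\big)\tr\big(Q\,\Phi_2(Q)\big)
\end{equation*}
satisfies $|C_Q|\ge\CS>0$ for all $Q$ up to the weight $w$ under consideration. The appendix proves the following.

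\begin{prop}\label{prop:eig}
Let $w\ge1$ and $\epsilon,\delta\in(0,1)$. Perform
\begin{equation*}
N=\left\lceil\frac{32\cdot9^w}{(\CS\,\epsilon)^2}\log\frac{4(4n)^w}{\delta}\right\rceil
\end{equation*}
runs with $k=0$ and $N$ runs with $k=1$. These give estimates $\widehat\lambda_Q$, with $\widehat\lambda_{\mathds{I}}=1$, such that with probability at least $1-\delta$ we have $|\widehat\lambda_Q-\lambda_Q|\le\epsilon$ for all $Q$ of weight at most $w$. Any one estimate takes $\cO(wN)$ operations to compute.
\end{prop}

Locality means that $\mu$ is a Gibbs measure,
\begin{equation}\label{eq:gibbs}
\mu(P)\propto\exp\Big(\sum_{h\in H}\theta^h(P_h)\Big),
\end{equation}
where $H$ is an unknown family of nonempty sets of at most $r$ sites, called hyperedges. We put $\theta^h=0$ for $h\notin H$. Two sites are adjacent in the graph $G$ if some hyperedge contains both. We write $\Gamma(u)$ for the neighbors of $u$ and $D$ for a bound on the degree. A hyperedge is maximal if no other hyperedge contains it.

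The potentials are taken in the canonical form of~\cite{HKM}: summing $\theta^h$ over any one of its arguments gives zero. Every Gibbs measure can be written in this way. Ref.~\cite{RF} only mentions that the total sum of $\theta^h$ vanishes, but the canonical form is the setting of the theorem it invokes. Without it, a pair potential that ignores one argument would create an edge that leaves no trace in $\mu$. We assume, for constants $0<\alpha\le\gamma$:
\begin{itemize}
\item[(i)] $\|\theta^h\|_\infty\ge\alpha$ for every maximal hyperedge $h$;
\item[(ii)] $\sum_{h\ni u}\|\theta^h\|_\infty\le\gamma$ for every site $u$.
\end{itemize}
Both follow from conditions (a)--(c) of~\cite{RF}, with the same $\alpha$ and $\gamma$. The learner is given $r,\alpha,\gamma$ and $\CS$.

We record two elementary facts. First, let $E_u=\sum_{h\ni u}\theta^h$ be the energy at $u$. By \eqref{eq:gibbs} and (ii),
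\begin{equation}\label{eq:cond}
\mu(P_u|P_{-u})=\frac{e^{E_u(P)}}{Z_u(P_{-u})}\ge\eta\coloneqq\frac{e^{-2\gamma}}{4},
\end{equation}
where $Z_u$ is the normalization. This expression involves only $u$ and $\Gamma(u)$. Averaging and the chain rule then give, for disjoint $A$ and $B$,
\begin{equation}\label{eq:eta}
\mu(P_A|P_B)\ge\eta^{|A|}.
\end{equation}

Second, let $M_i$ average a function over the four values of $P_i$. For $h\subseteq A$, define on functions on $\PP_A$ the operator
\begin{equation*}
\Pi_h=\prod_{i\in h}(1-M_i)\prod_{i\in A\setminus h}M_i .
\end{equation*}
The $M_i$ are commuting orthogonal projections for the counting measure, so $\Pi_h$ is an orthogonal projection. It satisfies $\|\Pi_hf\|_\infty\le2^{|h|}\|f\|_\infty$ and annihilates every function that ignores some site of $h$. By the canonical form, it fixes $\theta^h$ and annihilates $\theta^{h'}$ for every other $h'\subseteq A$.

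\section{Learning the graph of conditional dependencies}

For disjoint sets $S,I$ not containing $u$, define
\begin{align*}
\Ent(u|S)&\coloneqq-\sum_{P_{S\cup\{u\}}}\mu(P_{S\cup\{u\}})\log\mu(P_u|P_S),\\
\Delta_u(I|S)&\coloneqq\Ent(u|S)-\Ent(u|S\cup I).
\end{align*}
The conditional entropy $\Ent(u|S)$ lies in $[0,\log4]$, and $\Delta_u(I|S)$ is the information about $u$ that $I$ adds to $S$. Our threshold for this quantity is
\begin{equation}\label{eq:kappa}
\kappa\coloneqq\frac{\alpha^4\eta^{2r}}{4\gamma^2}\le16^{-r}\min\{1,\alpha\}.
\end{equation}
The inequality follows from $\alpha\le\gamma$ and $\gamma e^{-2\gamma}\le1$.

\begin{lemma}\label{lem:key}
If $S\subseteq[n]\setminus\{u\}$ misses a neighbor of $u$, then some $I\subseteq\Gamma(u)\setminus S$ with $|I|\le r-1$ has $\Delta_u(I|S)\ge2\kappa$.
\end{lemma}

\begin{proof}
Resampling $P_u$ given only $P_S$ produces the distribution $\nu(P)\coloneqq\mu(P_{-u})\,\mu(P_u|P_S)$. By \eqref{eq:cond}, the function $f\coloneqq\log(\mu/\nu)$ is
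\begin{equation}\label{eq:f}
f(P)=E_u(P)-\log Z_u(P_{-u})-\log\mu(P_u|P_S).
\end{equation}
We estimate in two ways the symmetrized relative entropy
\begin{equation*}
J\coloneqq\sum_P\big(\mu(P)-\nu(P)\big)f(P).
\end{equation*}

\emph{Upper bound.} The measures $\mu$ and $\nu$ have the same marginal on $[n]\setminus\{u\}$ and the same marginal on $S\cup\{u\}$. The last two terms of \eqref{eq:f} thus contribute nothing to $J$, and (ii) gives
\begin{equation*}
J=\sum_{h\ni u}\big(\mathbb{E}_\mu\theta^h-\mathbb{E}_\nu\theta^h\big)\le\gamma\,\|\mu_{S\cup g}-\nu_{S\cup g}\|_1 ,
\end{equation*}
where $g$ is a hyperedge containing $u$ for which the last norm is largest. Let $I=g\setminus(S\cup\{u\})$. The ratio $\mu_{S\cup g}/\nu_{S\cup g}$ equals $\mu(P_u|P_{S\cup I})/\mu(P_u|P_S)$, so $\KL(\mu_{S\cup g}\|\nu_{S\cup g})=\Delta_u(I|S)$. By Pinsker's inequality,
\begin{equation}\label{eq:upper}
J\le\gamma\sqrt{2\Delta_u(I|S)}.
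\end{equation}

\emph{Lower bound.} Take a neighbor $j\notin S$ of $u$ and a maximal hyperedge $e$ containing $u$ and $j$. Write $P=(y,z)$, with $y$ on $e$ and $z$ on its complement. By \eqref{eq:eta}, both $\mu(y,z)$ and $\nu(y,z)$ are at least $\eta\,\mu(P_{-u})\ge\eta^r\mu(z)$. For $a\ge b>0$ we have $a-b\ge b\log(a/b)$. Hence $(a-b)\log(a/b)\ge\min\{a,b\}\log^2(a/b)$ for all $a,b>0$, and
\begin{equation*}
J\ge\eta^r\sum_z\mu(z)\sum_yf(y,z)^2 .
\end{equation*}
Fix $z$ and expand $E_u$ in \eqref{eq:f}. Every term other than $\theta^e$ ignores a site of $e$: the other potentials do so by maximality, $\log Z_u$ ignores $u$, and $\log\mu(P_u|P_S)$ ignores $j$. So $\Pi_ef(\cdot,z)=\theta^e$. An orthogonal projection does not increase the Euclidean norm, so $\sum_yf(y,z)^2\ge\sum_y\theta^e(y)^2\ge\alpha^2$ by (i). Therefore
\begin{equation}\label{eq:lower}
J\ge\eta^r\alpha^2 .
\end{equation}
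Together, \eqref{eq:upper} and \eqref{eq:lower} give $\Delta_u(I|S)\ge2\kappa$.
\end{proof}

To turn the lemma into an algorithm, define $\hmu_A$ by inserting the estimates $\widehat\lambda_Q$ in \eqref{eq:fourier}. These functions sum to one, and $\hmu_B$ is the marginal of $\hmu_A$ when $B\subseteq A$. Define $\hEnt$ and $\widehat\Delta$ from them by the formulas above. The algorithm computes each $\hmu_A$ only when it is needed, and aborts if an entry is not positive.

\begin{algorithm}[H]
\caption{GrowAndRead}\label{alg}
\KwIn{A site $u$.}
\KwOut{An estimate of $\Gamma(u)$.}
$S\leftarrow\emptyset$\;
\While{some $I\subseteq[n]\setminus(S\cup\{u\})$ with $|I|\le r-1$ has $\widehat\Delta_u(I|S)>\kappa$}{$S\leftarrow S\cup I$\;}
$R\leftarrow S\cup\{u\}$\;
\For{$h\subseteq R$ with $u\in h$ and $|h|\le r$}{$\widehat\theta^h\leftarrow\Pi_h\log\hmu_R$\;}
\Return{the union of the sets $h\setminus\{u\}$ with $\|\widehat\theta^h\|_\infty>\alpha/2$.}
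\end{algorithm}

Let $\cA(w,\xi)$ be the event that, for every set $A$ of at most $w$ sites, $\hmu_A$ is positive and $\|\log\hmu_A-\log\mu_A\|_\infty\le\xi$.

\begin{lemma}\label{lem:acc}
For $\xi\in(0,1]$, the event $\cA(w,\xi)$ has probability at least $1-\delta$ after
\begin{equation}\label{eq:runs}
\cO\left(\frac{(3/\eta)^{2w}}{(\CS\,\xi)^2}\log\frac{n^w}{\delta}\right)
\end{equation}
runs. On this event, for all $u\notin S$ such that $R=S\cup\{u\}$ has at most $w$ sites:
\begin{itemize}
\item[(a)] $|\hEnt(u|S)-\Ent(u|S)|\le5\xi$;
\item[(b)] if $\Gamma(u)\subseteq S$, $u\in h\subseteq R$ and $|h|\le r$, then $\|\Pi_h\log\hmu_R-\theta^h\|_\infty\le2^r\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:eig} with $\epsilon=\xi\eta^w/2$. By \eqref{eq:fourier}, each entry of $\hmu_A$ is within $\epsilon$ of the true one, which is at least $\eta^w$ by \eqref{eq:eta}. Their ratio lies in $[1-\xi/2,1+\xi/2]\subseteq[e^{-\xi},e^\xi]$, so $\cA(w,\xi)$ holds.

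(a) In the sum defining $\hEnt(u|S)$, replacing $\log\hmu(P_u|P_S)$ by $\log\mu(P_u|P_S)$ changes the value by at most $2\xi$. Replacing the weights $\hmu_R$ by $\mu_R$ then changes it by at most $(e^\xi-1)\Ent(u|S)\le3\xi$.

(b) Since $\Gamma(u)\subseteq S$, Eq.~\eqref{eq:cond} gives $\mu(P_R)=\mu(P_S)e^{E_u}/Z_u$. Thus $\log\mu_R-E_u$ ignores $u$, and $\Pi_h\log\mu_R=\Pi_hE_u=\theta^h$. Finally, $\Pi_h$ enlarges the error $\xi$ by a factor of at most $2^r$.
\end{proof}

We can now prove the main theorem. Run times count arithmetic operations, with $r,\alpha,\gamma,\CS$ held fixed.

\begin{thm}\label{thm:main}
Let $w=\lceil2r/\kappa\rceil$. Given the outcomes of
\begin{equation}\label{eq:main}
\cO\left(\frac{(6/\eta)^{2w}}{\CS^2}\log\frac{n^w}{\delta}\right)
\end{equation}
runs, Algorithm~\ref{alg} returns $\Gamma(u)$ for all $u$, and hence the graph $G$, with probability at least $1-\delta$. This holds in the presence of SPAM errors. Each run needs only single-qubit Cliffords and at most one use of $\cP$. Each of the $n$ calls evaluates $\widehat\Delta$ at most $wn^{r-1}$ times, and the total run time is $\cO(n^r\log(n/\delta))$.
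\end{thm}

\begin{proof}
Take $\xi=\kappa/11$. Since $1/\kappa\le w\le2^w$, the number of runs in \eqref{eq:runs} is within \eqref{eq:main}. Assume that $\cA(w,\xi)$ holds and fix $u$.

While $|S|<w$, the number $\hEnt(u|S)$ is a conditional entropy of a probability distribution, so it lies in $[0,\log4]$. Each enlargement of $S$ lowers it by more than $\kappa$. After $t$ enlargements we therefore have $t\le\log4/\kappa$, and the sets examined next have at most $r+(r-1)t\le2r/\kappa\le w$ sites. By induction, the algorithm never needs a marginal on more than $w$ sites, and it stops after at most $1+\log4/\kappa\le w$ scans over $I$.

When it stops, Lemma~\ref{lem:acc}(a) gives $\Delta_u(I|S)\le\kappa+10\xi<2\kappa$ for every admissible $I$. By Lemma~\ref{lem:key}, $S$ contains $\Gamma(u)$. By Lemma~\ref{lem:acc}(b) and \eqref{eq:kappa}, each $\widehat\theta^h$ is then within $2^r\xi<\alpha/2$ of $\theta^h$. So the last line selects every maximal hyperedge containing $u$, and no set outside $H$. Every neighbor of $u$ shares a maximal hyperedge with $u$, so the output is $\Gamma(u)$.

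A scan examines at most $n^{r-1}$ sets $I$. Each of them, like the final step, requires at most $4^w$ eigenvalue estimates and so costs $\cO(\log(n/\delta))$ operations.
\end{proof}

Let us check that this contains~\cite[Theorem 3]{RF}. That theorem allows time $\widetilde\cO(Ln^r)$ per site and
\begin{equation*}
\cO\left(K\,\frac{4^{3r+5L}}{(\CS\,\tau\,\eta^L)^2}\log\frac{n^{r+L}}{\delta}\right)
\end{equation*}
uses of $\cP$. Here $K$ is the number of uses per run, which is given as $\cO(\log(1/(1-\mu(\mathds{I}))))$ and must be read as at least $1$. The other constants are $L=8\log4/\tau^2$ and
\begin{equation*}
\tau=\frac{2\alpha^2\eta^{r+D-1}}{r^{2r}4^{r+1}\binom{D}{r-1}\gamma e^{2\gamma}}\le\frac{\sqrt\kappa}{4r},
\end{equation*}
where $D\ge\max\{1,r-1\}$. (The power of $\eta$ is printed there as $\delta^{r+d-1}$, following the notation of~\cite{HKM}.) It follows that $\tau\le1$ and $w\le L$. Since $6^2\le4^5$, our number of queries, number of uses per run and run time all lie within those bounds.

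\section{Learning the coefficients and the channel}

Once $G$ is known, the set $R$ in Lemma~\ref{lem:acc}(b) can be taken to be $\{u\}\cup\Gamma(u)$. No further argument is needed for the coefficients.

\begin{thm}\label{thm:coeff}
Suppose that $G$ is known, and let $\epsilon\in(0,1]$. After
\begin{equation*}
\cO\left(\frac{4^r(3/\eta)^{2(D+1)}}{(\CS\,\epsilon)^2}\log\frac{n^{D+1}}{\delta}\right)
\end{equation*}
runs, with probability at least $1-\delta$, one obtains estimates with $\|\widehat\theta^h-\theta^h\|_\infty\le\epsilon$ for all nonempty cliques $h$ of $G$ with $|h|\le r$. There are at most $2^Dn$ such cliques, and they include all hyperedges.
\end{thm}

\begin{proof}
For each clique $h$ choose $u\in h$. Then $h\subseteq R\coloneqq\{u\}\cup\Gamma(u)$, which gives the count. Set $\widehat\theta^h=\Pi_h\log\hmu_R$ and apply Lemma~\ref{lem:acc} with $w=D+1$ and $\xi=2^{-r}\epsilon$.
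\end{proof}

The dependence on $n,\epsilon,\delta$ and $\CS$ is that of~\cite[Theorem 4]{RF}. The prefactors of the two coefficient bounds differ, and we do not claim that ours is always the smaller. We close with the diamond distance, recovering the bounds of~\cite[Corollary 5]{RF}.

\begin{cor}
Fix $r,\alpha,\gamma,D,\CS$, and let $m=\min\{r,2\}$ and $\epsilon\in(0,1]$. Without knowledge of $G$, $\cO(n^m\epsilon^{-2}\log(n/\delta))$ runs suffice to find the potentials of a Pauli channel $\widetilde\cP$ such that $\|\cP-\widetilde\cP\|_\diamond\le\epsilon$ with probability at least $1-\delta$. The run time is $\cO((n^r+n^{m+1}\epsilon^{-2})\log(n/\delta))$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main}, and then Theorem~\ref{thm:coeff} with precision $\epsilon'$, each with failure probability $\delta/2$. Let $\widetilde\mu\propto\exp(\sum_h\widehat\theta^h)$ and let $\widetilde\cP$ be its Pauli channel. Conjugation by a Pauli string has diamond norm one, so $\|\cP-\widetilde\cP\|_\diamond\le\|\mu-\widetilde\mu\|_1$.

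For $r\ge2$, take $\epsilon'=\epsilon/(2^{D+2}n)$. The exponents defining $\mu$ and $\widetilde\mu$ differ by at most $\epsilon/4$, and hence so do the logarithms of their normalizations. Thus $|\log(\widetilde\mu/\mu)|\le\epsilon/2$ and $\|\mu-\widetilde\mu\|_1\le e^{\epsilon/2}-1\le\epsilon$.

For $r=1$, both measures are products, and we take $\epsilon'=\epsilon/\sqrt{8n}$. On each site the log-ratio is at most $2\epsilon'$ in absolute value, so the symmetrized relative entropy is at most $2\epsilon'(e^{2\epsilon'}-1)\le8\epsilon'^2$. Relative entropy adds over sites, and Pinsker's inequality gives $\|\mu-\widetilde\mu\|_1^2\le\KL(\mu\|\widetilde\mu)+\KL(\widetilde\mu\|\mu)\le\epsilon^2$.

The second stage computes $\cO(n)$ eigenvalue estimates, each in time proportional to the number of runs.
\end{proof}

\appendix
\section{SPAM robust estimation of the eigenvalues by a ratio}

We rederive the mean of the single-run estimator of~\cite{RF}, and then cancel the SPAM factor by dividing the results for two sequence lengths. Such ratios are familiar from randomized benchmarking~\cite{HHFFW,FW}. We use Hoeffding's inequality~\cite{Hoeffding}: the average of $N$ independent variables in $[-b,b]$ differs from its mean by more than $a$ with probability at most $2e^{-Na^2/(2b^2)}$.

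\begin{proof}[Proof of Proposition~\ref{prop:eig}]
A run starts in the state $\rho=\bigotimes_i(\mathds{I}+s_iB_i)/2$, where the bases $B_i\in\{X,Y,Z\}$ and the signs $s_i$ are independent and uniform. Let $V,V'$ be the two random Pauli strings, and let $t_i=\pm1$ be the outcome of the final measurement of $B_i$. For a string $Q$ with support $A$, $|A|\le w$, set
\begin{equation*}
\Omega_Q\coloneqq3^{|A|}\,\mathbf{1}[B_A=Q_A]\,\chi_Q(V)\chi_Q(V')\prod_{i\in A}s_it_i .
\end{equation*}
The indicator equals one with probability $3^{-|A|}$, which cancels the prefactor. Fix bases with $B_A=Q_A$. Then $\prod_{i\in A}t_i$ is the outcome of a measurement of $Q$, and averaging over the signs gives $\mathbb{E}_s[\rho\prod_{i\in A}s_i]=2^{-n}Q$. Averaging over either Pauli layer, together with its sign, applies the map
\begin{equation*}
\cT_Q(W)\coloneqq\mathbb{E}_V\big[\chi_Q(V)\,VWV\big]=2^{-n}\tr(QW)\,Q .
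\end{equation*}
For a Pauli string $W$ this identity follows from $VWV=\chi_W(V)W$ and the orthogonality of characters, and it extends by linearity. Hence
\begin{equation*}
\mathbb{E}\,\Omega_Q=2^{-n}\tr\big(Q\;\Phi_2\cT_Q\cP^k\cT_Q\Phi_1(Q)\big),
\end{equation*}
which is $C_Q$ for $k=0$ and $C_Q\lambda_Q$ for $k=1$.

Let $m_k$ be the average of $\Omega_Q$ over the $N$ runs with a given $k$. Put $\widehat\lambda_Q=m_1/m_0$, or zero if $m_0=0$. This takes $\cO(wN)$ operations, and $\widehat\lambda_{\mathds{I}}=1$. Let $a=\CS\,\epsilon/4$. We have $|\Omega_Q|\le3^w$, and there are at most $(4n)^w$ strings of weight at most $w$. By Hoeffding's inequality and a union bound, all these averages are within $a$ of their means, except with probability
\begin{equation*}
4(4n)^w\exp\Big(-\frac{Na^2}{2\cdot9^w}\Big)\le\delta .
\end{equation*}
When they are, $|m_0|\ge\CS/2$. Since $|\lambda_Q|\le1$,
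\begin{equation*}
|\widehat\lambda_Q-\lambda_Q|=\frac{|m_1-\lambda_Qm_0|}{|m_0|}\le\frac{2a}{\CS/2}=\epsilon .\qedhere
\end{equation*}
\end{proof}

\end{document}
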